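# Contextual Combinatorial Bandits with Hidden Triggering: A Tight Computational–Statistical Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for contextual combinatorial bandits with probabilistically triggered arms (C²MAB-T) are told which arms were triggered. In cascading bandits, they use this feedback to reach $\tilde O(d\sqrt T)$ regret in polynomial time, with a leading term free of the batch size $K$. We determine what is lost when triggering is unknown, context-dependent and hidden, so that only successes are observed. Statistically, nothing is lost: the minimax regret for cascades remains $\tilde\Theta(d\sqrt T)$. Computationally, both the $\sqrt T$ rate and batch-size independence are lost. We give a polynomial-time algorithm with regret $\tilde O(d^{2/3}K^{1/3}T^{2/3})$. Under the learning with errors (LWE) assumption, we prove that every polynomial-time algorithm has regret at least $K^{1/3}T^{2/3}/\mathrm{poly}(d)$, throughout the range $1\le K\le T$. The lower bound holds with i.i.d. contexts and a trivial offline problem. Already for a two-armed linear contextual bandit with hidden triggering, the optimal regret exponent is $1/2$ in general and $2/3$ in polynomial time.

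## 1. Introduction

**Table 1.** Regret for cascading rewards with $m$ arms, dimension $d$, batch size $K$ and horizon $T$.

| Triggering | Algorithm | Time | Regret |
|---|---|---|---|
| Observed | VAC²-UCB (Liu et al., 2023) | polynomial | $\tilde O(d\sqrt T)$, leading term |
| Hidden, with fixed features and a fixed rule | RecurRank (Li et al., 2019) | polynomial | $O(K\sqrt{dT\log(mT)})$ |
| Hidden **(Main Result 1)** | HT-Bayes | exponential in $d$ | $\tilde O(d\sqrt T)$ |
| Hidden **(Main Result 2)** | HT-Newton | polynomial | $\tilde O(d^{2/3}K^{1/3}T^{2/3})$ |
| Hidden **(Main Result 3)** | any | polynomial | $\ge d^{-9}K^{1/3}T^{2/3}$ under LWE |

In C²MAB-T (Liu et al., 2023), an action triggers a random set of base arms whose means are linear in time-varying features. Liu et al. prove $\tilde O(d\sqrt{KT})$ regret under triggering probability modulated (TPM) smoothness. Under a variance-modulated condition, which covers cascades, they obtain a leading term of $\tilde O(d\sqrt T)$. Their analysis charges regret to the arms that were actually triggered, and their algorithms run a regression on those arms.

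A click log usually does not identify those arms. A user who did not click an item may have rejected it or may never have looked at it. The chance of looking also varies with the context (Fang et al., 2019). The linear model is then seen only through an unknown multiplier that changes from slot to slot and from round to round. We ask which guarantees of C²MAB-T survive in this situation.

**Contributions.** Table 1 summarizes the answer.

First, both statistical rates survive. One algorithm, which neither sees nor models the triggers, has regret $\tilde O(d\sqrt T)$ for cascades. Its leading term is $\tilde O(d\sqrt{KT})$ when every slot can succeed (Theorem 1).

Second, a polynomial-time algorithm has regret $\tilde O(d^{2/3}K^{1/3}T^{2/3})$ for cascades, against adaptively chosen features and triggering rules (Theorem 2).

Third, and most importantly, this dependence on $K$ and $T$ is optimal among polynomial-time algorithms under LWE (Theorem 3). In particular, no such algorithm has a batch-size independent bound $\mathrm{poly}(d,\log K)\,T^{1-\varepsilon}$ for any $\varepsilon>0$.

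**Related Work.** TPM smoothness is due to Wang and Chen (2017). Batch-size independent bounds with observed triggers were developed by Liu et al. (2022; 2023; 2024) and Vial et al. (2022). Unobserved examination is studied in online ranking by Zoghi et al. (2017) and Lattimore et al. (2018). The closest model is that of Li et al. (2019), who use linear attractions and allow dependent clicks. Their items and examination function stay fixed, which lets their algorithm repeat an experiment under a constant multiplier. For an *additive* unknown term in place of our multiplier, Krishnamurthy et al. (2018) obtain $\tilde O(d\sqrt T)$ regret. Recent efficient algorithms for contextual semi-bandits, such as that of Qin and Zhang (2026), assume a regression oracle for the mean feedback.

Computational barriers are known in reinforcement learning (Kane et al., 2022) and robust bandits (Kosoy and Pathak, 2026). Diakonikolas et al. (2025) prove a quadratic gap for contaminated regression in the statistical query model. Our reduction builds on the "pancake" distributions of Bruna et al. (2021) and Gupte et al. (2022). Combining them with polynomial features follows Diakonikolas et al. (2022) and Tiegel (2023), and the former also mix pancakes of different spacings. Those two reductions rule out efficient learning altogether. Our problem is efficiently learnable, so we need a simulation that stays accurate only until the learner has paid a prescribed amount of regret.

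## 2. Problem Setting

There are $m$ base arms, $K$ slots, and an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $t$, the environment chooses three objects, possibly at random and depending on the past.

1. It reveals a feature map $\phi_t:[m]\to\mathbb R^d$ with $\|\phi_t(i)\|_2\le1$ and $\mu_t(i):=\langle\theta^*,\phi_t(i)\rangle\in[0,1]$.
2. It reveals a nonempty *candidate set* $\mathcal A_t(a_1,\dots,a_{k-1})$ of unused arms for each feasible prefix. In a *slate* problem, each slot has its own candidates. In a *ranking* problem, all unused arms are candidates.
3. It fixes a triggering rule and an expected reward function $r_t$. Neither is revealed.

The agent selects a whole list $S_t=(a_{t,1},\dots,a_{t,K})$ with $a_{t,k}\in\mathcal A_{t,k}:=\mathcal A_t(a_{t,1},\dots,a_{t,k-1})$. Then, for $k=1,\dots,K$, slot $k$ is triggered ($Z_{t,k}=1$) with a probability that may depend on $(a_{t,j},Z_{t,j},Y_{t,j})_{j<k}$. Its *success* indicator is $Y_{t,k}=Z_{t,k}X_{t,k}$, where $X_{t,k}$ is a fresh Bernoulli variable with mean $\mu_t(a_{t,k})$. The agent observes only $(Y_{t,k})_{k\le K}$. Its regret is
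$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_S r_t(S)-r_t(S_t)\Big).$$

Our running example is the **cascade with skipping**. Until the first success, slot $k$ is triggered independently with a hidden *attention* $\chi_{t,k}\in[0,1]$. After a success, nothing is triggered. The reward is $r_t(S)=1-\prod_k(1-\chi_{t,k}\mu_t(a_k))$. Taking $\chi\equiv1$ gives the usual disjunctive cascade.

An algorithm is *polynomial-time* if it runs in time $\mathrm{poly}(m,d,K,T)$, given a routine that lists candidate sets. Real numbers are read to polynomially many bits.

### 2.1 Key Quantities and Conditions

Let $L\in[K]$ be a known bound on the number of successes in a round, so $L=1$ for cascades. Let $p^S_{t,k}$ be the probability that slot $k$ is triggered under the list $S$. Write $D=d+1$.

**Condition 1 (Slotwise TPM Smoothness).** For every $t$ and every feasible $S=(a_1,\dots,a_K)$,
$$\max_{S'}r_t(S')-r_t(S)\le B_1\sum_{k=1}^K p^S_{t,k}\Big(\max_{a\in\mathcal A_t(a_1,\dots,a_{k-1})}\mu_t(a)-\mu_t(a_k)\Big).$$

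Section 6 derives this condition from monotonicity and TPM smoothness. Cascades have $B_1=1$.

**Remark 1 (Difference with C²MAB-T).** Unlike Liu et al. (2023), we restrict the action space, and some restriction is necessary. Suppose the only two feasible lists have means $(1,0)$ and $(0,1)$, and the environment secretly activates one random slot. Then even an agent that knows $\theta^*$ has regret $T/2$.

Both of our algorithms draw $a_{t,k}$ from a distribution $\pi_{t,k}$ determined by the observed history and the prefix. The joint law is unchanged if a round is generated in the order $Z_{t,1},a_{t,1},Y_{t,1},Z_{t,2},\dots$. Let $\mathcal F_{t,k}$ contain everything generated up to and including $Z_{t,k}$. For any $\mathcal F_{t,k}$-measurable function $F$ on $\mathcal A_{t,k}$,
$$\mathbb E[Y_{t,k}F(a_{t,k})\mid\mathcal F_{t,k}]=Z_{t,k}\,\mathbb E_{\pi_{t,k}}[\mu_tF].\tag{1}$$
Put $\bar\mu_{t,k}=\mathbb E_{\pi_{t,k}}\mu_t$ and $\mu^{\max}_{t,k}=\max_{\mathcal A_{t,k}}\mu_t$. As in the triggering probability equivalence of Liu et al. (2023), we replace $p^{S_t}_{t,k}$ by $Z_{t,k}$ under the expectation. This gives the first inequality below, and (1) gives the second:
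$$\mathrm{Reg}(T)\le B_1\mathbb E\sum_{t,k}Z_{t,k}(\mu^{\max}_{t,k}-\bar\mu_{t,k}),\qquad \mathbb E\sum_{t,k}Z_{t,k}\bar\mu_{t,k}\le LT.\tag{2}$$

## 3. Algorithm and Regret Analysis without Computational Constraints

Given that a slot succeeds, the arm in it has law proportional to $\pi(a)\mu(a)$, whatever the triggering probability was. This is the cancellation behind Cox's (1975) partial likelihood. It reveals only ratios of means, so we need an exploration rule that ignores scale.

Fix a candidate set $\mathcal A$. Let $\mathcal V$ be the space of functions on $\mathcal A$ that are affine in the features, so $\dim\mathcal V\le D$. Let $\psi(a)$ list the values at $a$ of a basis of $\mathcal V$. For a distribution $\pi$ with $\Sigma_\pi=\mathbb E_\pi[\psi\psi^\top]$ invertible, write
$$\ell_a=\psi(a)^\top\Sigma_\pi^{-1}\psi(a),\qquad \|h\|_\pi^2=\mathbb E_\pi h^2,\qquad f^\pi=f/\mathbb E_\pi f .$$

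**Lemma 1.** Let $0<\eta\le1/(2D)$, and let $w$ be a finitely supported distribution on nonnegative, nonzero members of $\mathcal V$. There is a $\pi$ with $\Sigma_\pi$ invertible and
$$\mathbb E_{f\sim w}f^\pi(a)+\eta\ell_a\le1+2\eta D\quad\text{for all }a\in\mathcal A.\tag{3}$$
If $w$ is a point mass, such a $\pi$ can be found in time $\mathrm{poly}(m,d,1/\eta)$.

We call $\pi$ an *$\eta$-design* for $w$. It is a scale-free variant of the log-determinant barrier of Foster et al. (2020).

> **Algorithm 1 (HT-Bayes).** Let $\mathcal N$ be a $\frac1{KT}$-net of the unit ball with $|\mathcal N|\le(3KT)^d$, with uniform initial weights. In round $t$:
> 1. Set $f_\theta(i)=\langle\theta,\phi_t(i)\rangle+\frac2{KT}$. Delete every $\theta$ with $\min_if_\theta(i)\le0$. Normalize the remaining weights to get $w_t$.
> 2. For $k=1,\dots,K$, draw $a_{t,k}$ from an $\eta$-design $\pi_{t,k}$ on $\mathcal A_{t,k}$ for the law of $f_\theta$, $\theta\sim w_t$.
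> 3. Play the list, and multiply the weight of $\theta$ by $\prod_{k:Y_{t,k}=1}\big(f_\theta^{\pi_{t,k}}(a_{t,k})\big)^{1/2}$.

**Theorem 1.** Let $\iota_1=2+d\log(3KT)$ and $\eta=\min\{1/(2D),\sqrt{\iota_1/(DLT)}\}$. Under Condition 1, HT-Bayes satisfies
$$\mathrm{Reg}(T)=O\Big(B_1\big(\sqrt{d\iota_1LT}+d\iota_1+K\iota_1\mathbb I\{L>1\}\big)\Big).$$

**Discussion.** For cascades the regret is also at most $T$, so the bound becomes $O(d\sqrt{T\log(3KT)})$. For $L=K$ the leading term is $\tilde O(B_1d\sqrt{KT})$. With $m$ unrestricted, both rates are optimal up to logarithms even when triggers are observed. This follows from the $\Omega(d\sqrt T)$ lower bound for linear bandits with binary rewards (Dani et al., 2008; Zhou et al., 2021), at horizons $T$ and $KT$.

**Analysis.** The key step bounds the regret *per success* by a squared Hellinger distance.

**Lemma 2.** Let $\pi$ be an $\eta$-design. Let $u,u'\in\mathcal V$ be nonnegative with $\mathbb E_\pi u=\mathbb E_\pi u'=1$, and let $a^*$ maximize $u$. Then
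$$\tfrac12\big(u(a^*)-1\big)\le\big(u'(a^*)+\eta\ell_{a^*}-1\big)+\tfrac6\eta\|\sqrt u-\sqrt{u'}\|_\pi^2 .$$

By (3), the bracket on the right averages to at most $2\eta D$ over $u'=f_\theta^\pi$. The Hellinger terms are controlled by the tempered posterior argument of Zhang (2006). Using such divergences for first-order bounds follows Foster and Krishnamurthy (2021). Appendix A has the proofs.

## 4. Polynomial-Time Algorithm and Analysis

The partial likelihood is a product of ratios of affine functions, and it is not log-concave. We replace it with a moment identity in which the unknown multiplier affects only the size of a nonnegative drift.

> **Algorithm 2 (HT-Newton).** Start with $A_1=I$ and $\theta_1=0$. In round $t$:
> 1. Let $\hat\theta_t$ be the projection of $\theta_t$, in the norm $\|\cdot\|_{A_t}$, onto $\{\theta:\langle\theta,\phi_t(i)\rangle\ge0\ \forall i\}$.
> 2. For $k=1,\dots,K$, let $f=\langle\hat\theta_t,\phi_t(\cdot)\rangle$ on $\mathcal A_{t,k}$. If this vanishes identically, use $f\equiv1$. Draw $a_{t,k}$ from an $\eta$-design $\pi=\pi_{t,k}$ for $f$. With $\nu=f^\pi$, define
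> $$g_{t,k}(a)=\phi_t(a)-\nu(a)\,\mathbb E_\pi[\nu\phi_t]/\mathbb E_\pi[\nu^2].$$
> 3. Play the list and set $g_t=\frac1L\sum_kY_{t,k}\,g_{t,k}(a_{t,k})$.
> 4. Update $A_{t+1}=A_t+g_tg_t^\top$ and $\theta_{t+1}=\hat\theta_t+A_{t+1}^{-1}g_t$.

**Theorem 2.** Let $\iota_2=1+d\log(1+9T)$ and assume Condition 1. With either tuning below, HT-Newton runs in polynomial time.

(a) If $T\ge8DK\iota_2/L$ and $\eta=(K\iota_2/(D^2LT))^{1/3}$, then $\mathrm{Reg}(T)\le10B_1(D\iota_2KL^2T^2)^{1/3}$.

(b) Suppose $\mu^{\max}_{t,k}\ge\mu_{\min}>0$ always. If $T\ge8D\iota_2/\mu_{\min}$ and $\eta=\sqrt{2\iota_2/(DT\mu_{\min})}$, then $\mathrm{Reg}(T)\le12B_1L\sqrt{D\iota_2T/\mu_{\min}}$.

**Discussion.** For cascades, (a) gives $\tilde O(d^{2/3}K^{1/3}T^{2/3})$ for all $T$, because the bound exceeds $T$ when the condition on $T$ fails. Part (b) locates the difficulty in slots whose candidates all have small means. These are hard to tell apart from slots that receive little attention.

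**Analysis.** The quantity $\langle g_{t,k}(a),\theta^*\rangle$ is the residual of the true mean after the best rescaling of the estimate. This residual controls the regret.

**Lemma 3.** Let $\pi$ be an $\eta$-design for a single $f$, and let $\nu=f^\pi$. Let $\mu\in\mathcal V$ be nonnegative, with $\pi$-mean $\bar\mu$ and maximum $\mu^{\max}>0$. Put $b=\mathbb E_\pi[\nu\mu]/\mathbb E_\pi[\nu^2]$ and $h=\mu-b\nu$. Then
$$\mu^{\max}-\bar\mu\le4\eta D\bar\mu+\frac{8\|h\|_\pi^2}{\eta\mu^{\max}}.$$

The vector $g_t$ is orthogonal to $\hat\theta_t$, and its expected inner product with $\theta^*$ is a sum of squared residuals. The potential argument of the second-order perceptron and the online Newton step (Cesa-Bianchi et al., 2005; Hazan et al., 2007) therefore bounds that sum. See Appendix B.

## 5. A Matching Computational Lower Bound

An LWE sample with secret $s\in\mathbb Z^{n-1}$ and modulus $q$ is $(a,\langle a,s\rangle+e)\in\mathbb Z_q^n$. Here $a$ is uniform and $e$ is independent noise.

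**Assumption 1 (LWE with Polynomial Modulus).** For every constant $C$, there are a modulus $q$ with $n^C\le q\le\mathrm{poly}(n)$ and distributions of $s$ and $e$ with $\|s\|_\infty,|e|\le n$ for which the following holds. Every randomized polynomial-time test has advantage $o(1)$ in distinguishing LWE samples with a common secret from uniform samples.

This follows from standard decisional LWE with polynomial moduli and Gaussian noise of width $\Theta(\sqrt n)$ (Regev, 2009). One draws the secret from the noise distribution (Applebaum et al., 2009) and discards negligible tails.

**Theorem 3.** Suppose Assumption 1 holds. Let $K(n)\le T(n)$ be polynomial-time computable with $n^5\le T\le\mathrm{poly}(n)$, and let $d=2(n+1)^4$. For every polynomial-time algorithm and all large $n$, there is a cascade with skipping on which
$$\mathrm{Reg}(T)\ge d^{-9}K^{1/3}T^{2/3}.$$
The instance is a slate with two candidates per slot. The pair consisting of a slot's features and its attention is i.i.d. across slots and rounds. The same bound holds for ranking with $m=2K$ and i.i.d. rounds, under a triggering rule with $L=B_1=1$.

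**Discussion.** Take $T$ to be a large power of $n$, and apply the theorem with $K=1$ and with $K=T$. Together with Theorem 2, this identifies every achievable pair of exponents.

> Under Assumption 1, a polynomial-time algorithm for cascades with skipping can guarantee regret $\mathrm{poly}(d,\log T)\,K^xT^y$ for all $K\le T$ if and only if $y\ge2/3$ and $x+y\ge1$.

Without the time constraint, Theorem 1 achieves $(x,y)=(0,1/2)$.

The offline problem here is to compare two numbers in each slot. If $K=1$ and triggers are observed, OFUL (Abbasi-Yadkori et al., 2011), updated on triggered rounds, has regret $\tilde O(d\sqrt T)$ under any attention. So the gap comes from hiding the triggers.

The hard instances have $\sqrt{T/\mu_{\min}}\le\mathrm{poly}(d)K^{1/3}T^{2/3}$. Theorem 2(b) is therefore also tight on them, up to $\mathrm{poly}(d,\log T)$.

**Analysis.** LWE samples give points concentrated near the hyperplanes $\langle v,x\rangle\in\mathbb Z$, for a secret $v$. Multiplying each point by a random scalar blurs every hyperplane except the one through the origin. We then shift each point slightly according to a random type. Away from the central hyperplane, the blur conceals the type. Near it, anyone who knows $v$ can read the type.

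Each slot has a *safe* arm and a *risky* arm, and the simulator generates their feedback from the type alone. The risky arm is worse by about $1/K$, except near the central hyperplane, where it can be better by $\epsilon$. We build a true linear instance that matches the simulation on safe plays, up to negligible error. Each costly risky play adds only about $\epsilon^2$ to the KL divergence between the two.

An efficient agent must therefore either pay about $1/(K\epsilon^2)$ to break the simulation or forgo about $\epsilon KT$. The two costs meet at $K^{1/3}T^{2/3}$. Appendix C gives the proof.

## 6. Applications

Write $x^S=(\mu_t(a_1),\dots,\mu_t(a_K))$, and suppose $r_t(S)=F_t(x^S)$. Suppose also that $F_t$ is monotone and TPM smooth:
$$|F_t(x')-F_t(x^S)|\le B_1\sum_kp^S_{t,k}|x'_k-x^S_k|\quad\text{for all }x'\in[0,1]^K.$$
Let $x'_k$ be the largest mean among the candidates for slot $k$. In a slate, $x'$ dominates the mean vector of every list, so Condition 1 holds. In ranking, $x'_k$ is at least the $k$-th largest mean. Condition 1 then holds whenever it is optimal to list the top $K$ arms in decreasing order.

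**Cascade with skipping.** Here $p^S_{t,k}=\chi_{t,k}\prod_{j<k}(1-\chi_{t,j}x^S_j)$. Smoothness with $B_1=1$ follows from
$$\prod_k(1-y_k)-\prod_k(1-y_k')=\sum_k(y_k'-y_k)\prod_{j<k}(1-y_j)\prod_{j>k}(1-y'_j).\tag{4}$$

**Position-based model.** Slots are triggered independently with unknown, time-varying probabilities $\chi_{t,k}$, and $F_t(x)=\sum_k\chi_{t,k}x_k$. Thus $B_1=1$ and $L=K$, and Theorem 1 gives $\tilde O(d\sqrt{KT}+d^2+dK)$.

In both models, if $\chi_{t,k}$ is nonincreasing in $k$, swapping an inverted pair cannot lower the reward. The sorted list is then optimal, and the results apply to ranking as well as slates.

## 7. Conclusion

For contextual cascades, hiding the triggers leaves the minimax regret at $\tilde\Theta(d\sqrt T)$. Under LWE, it raises the best polynomial-time regret to $K^{1/3}T^{2/3}$, up to $\mathrm{poly}(d,\log T)$. We have not determined the optimal power of $d$ in polynomial time, or the optimal power of $K$ when $L>1$. Our upper bounds also do not cover problems without slot structure, such as influence maximization.

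# Appendix

Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## A. Proofs for the Statistical Upper Bound (Section 3)

Let $\kappa_a(a')=\psi(a)^\top\Sigma_\pi^{-1}\psi(a')$. For $h\in\mathcal V$, direct calculation and Cauchy–Schwarz give
$$h(a)=\mathbb E_\pi[\kappa_ah],\quad\|\kappa_a\|_\pi^2=\ell_a,\quad|\kappa_a(a')|\le\sqrt{\ell_a\ell_{a'}},\quad|h(a)|\le\sqrt{\ell_a}\,\|h\|_\pi.\tag{5}$$
In particular, a nonnegative, nonzero $f\in\mathcal V$ has $\mathbb E_\pi f>0$. By (3), every $\eta$-design has $\eta\ell_a\le2$ for all $a$.

### A.1 Proof of Lemma 1

Let $\Psi(\pi)=\mathbb E_w\log\mathbb E_\pi f+\eta\log\det\Sigma_\pi$. It is upper semicontinuous and finite at the uniform distribution, so it has a maximizer, at which $\Sigma_\pi$ is invertible. Adding mass $s$ at $a$ and renormalizing changes $\Psi$ by
$$\mathbb E_w\log(1+sf^\pi(a))+\eta\log(1+s\ell_a)-(1+\eta\dim\mathcal V)\log(1+s).$$
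At a maximizer, the derivative at $s=0$ is nonpositive. This proves (3).

For a point mass, start from the uniform distribution. While some $a$ violates (3), make the above move with $s=\eta^2/4$. To bound the gain, choose $0\le x\le f^\pi(a)$ and $0\le y\le\ell_a$ with $x+\eta y=1+2\eta D\le2$. Then $x^2+\eta y^2\le4/\eta$. Since $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$, the gain is at least $s\eta D-2s^2/\eta\ge\eta^3/8$.

Every distribution is at most $m$ times the uniform one, so the total gain is at most $(1+\eta D)\log m$. The procedure stops within $16\eta^{-3}\log m$ moves. ∎

### A.2 Proof of Lemma 2

Write $U=u(a^*)\ge1$, $\ell=\ell_{a^*}$ and $H=\|\sqrt u-\sqrt{u'}\|_\pi^2$. Apply (5) to $u-u'=2\sqrt u(\sqrt u-\sqrt{u'})-(\sqrt u-\sqrt{u'})^2$. This gives
$$U-u'(a^*)\le2\sqrt{U\ell H}+\frac{2H}\eta\le\frac{\eta\ell U}4+\frac{6H}\eta .$$
Since $\eta\ell\le2$, we have $\eta\ell U/4\le\eta\ell+(U-1)/2$. Rearranging proves the lemma. ∎

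### A.3 Proof of Theorem 1

We drop the index $t$ within a round. Let $u_k=\mu/\bar\mu_k$ and $u_k^\theta=f_\theta^{\pi_k}$. If $\bar\mu_k=0$, then $\mu$ vanishes on the candidates, and we set $u_k\equiv1$. Define
$$I_k=Z_k\bar\mu_k,\qquad H_k(\theta)=\big\|\sqrt{u_k}-\sqrt{u_k^\theta}\big\|^2_{\pi_k},\qquad\mathcal H(\theta)=\sum_kI_kH_k(\theta).$$
Let $q_k(\theta)=(u_k^\theta(a_k)/u_k(a_k))^{1/2}$ if $Y_k=1$, and $q_k(\theta)=1$ otherwise. Put $Q_t(\theta)=\prod_kq_k(\theta)$ and $e_t=\mathbb E[1-\mathbb E_{w_t}Q_t]$. By (1),
$$\mathbb E[q_k\mid\mathcal F_{t,k}]=1-I_kH_k/2,\qquad\mathbb E[q_k^2\mid\mathcal F_{t,k}]\le1.\tag{6}$$

**Step 1: $\sum_te_t\le\iota_1$.** Let $\theta^\circ$ be a net point nearest to $\theta^*$. Then $\mu<f_{\theta^\circ}\le\mu+3/(KT)$, so $\theta^\circ$ is never deleted. Also $u_k/u_k^{\theta^\circ}\le1+3/(KT\bar\mu_k)$ when $\bar\mu_k>0$. Hence (1) gives $\mathbb E\sum_t-\log Q_t(\theta^\circ)\le3/2$.

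The algorithm's update factor is proportional to $Q_t(\theta)$, and deletions can only increase the normalized weight of $\theta^\circ$. Therefore
$$1\ge|\mathcal N|^{-1}\prod_t\frac{Q_t(\theta^\circ)}{\mathbb E_{w_t}Q_t}.$$
Take logarithms and expectations, and use $1-x\le-\log x$.

**Step 2: one round.** Let $N=\sum_kI_k$ and $G=\sum_kZ_k(\mu_k^{\max}-\bar\mu_k)=\sum_kI_k(\max u_k-1)$. With $a_k^*$ maximizing $u_k$, define
$$\Gamma(\theta)=\sum_kI_k\big(u^\theta_k(a_k^*)+\eta\ell_{a_k^*}-1\big),$$
where $\ell_{a_k^*}$ is computed under $\pi_k$. Then $\Gamma\ge-N$, and (3) gives $\mathbb E_{w_t}\Gamma\le2\eta DN$. By Lemma 2, for every surviving $\theta$,
$$G\le2\Gamma(\theta)+12\mathcal H(\theta)/\eta.\tag{7}$$

**Step 3: the case $L=1$.** At most one $q_k$ differs from $1$, so $1-Q_t=\sum_k(1-q_k)$. By (6), $\mathbb E\,\mathbb E_{w_t}\mathcal H=2e_t$. Averaging (7) over $w_t$ and using (2),
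$$\mathrm{Reg}(T)\le B_1(4\eta DT+24\iota_1/\eta).$$

**Step 4: general $L$.** Condition on the start of the round and fix $\theta$. By (6), $\mathbb E[Q_te^{\mathcal H/2}]\le1$ and $\mathbb EQ_t^2\le1$. Consequently, both $\mathbb E[Q_t\mathcal H]$ and $\mathbb E(1-Q_t)^2$ are at most $2\mathbb E[1-Q_t]$. Considering whether $Q_t\ge1/2$ shows that
$$\min\{1,\mathcal H\}\le2Q_t\mathcal H+4(1-Q_t)^2 .$$
So $V:=\mathbb E_{w_t}\min\{1,\mathcal H\}$ has unconditional mean at most $12e_t$.

Let $b=w_t(\mathcal H>1)\le V$. Integrating (7) over $\{\theta:\mathcal H(\theta)\le1\}$ and using $\Gamma\ge-N$ on the complement gives
$$(1-b)G\le4\eta DN+2bN+12V/\eta .$$
Since $G+N\le K$, it follows that $G\le4\eta DN+(2K+12/\eta)V$. By (2),
$$\mathrm{Reg}(T)\le B_1(4\eta DLT+144\iota_1/\eta+24K\iota_1).$$
Substituting $\eta$ completes both cases. ∎

## B. Proofs for the Polynomial-Time Algorithm (Section 4)

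### B.1 Proof of Lemma 3

By (3), $0\le\nu\le2$. Also $\mathbb E_\pi\nu^2\ge1$, so $0\le b\le2\bar\mu$. Let $a^*$ maximize $\mu$, and write $\ell=\ell_{a^*}$.

Suppose $b\ge\mu^{\max}/4$. Apply (3), and apply (5) to $h-\mathbb E_\pi h\in\mathcal V$:
$$\mu^{\max}-\bar\mu=b(\nu(a^*)-1)+h(a^*)-\mathbb E_\pi h\le2b\eta D-b\eta\ell+\sqrt\ell\,\|h\|_\pi\le4\eta D\bar\mu+\frac{\|h\|_\pi^2}{4b\eta}.$$

Suppose instead that $b<\mu^{\max}/4$. Then $h(a^*)\ge\mu^{\max}/2$, so $(\mu^{\max})^2\le4\ell\|h\|_\pi^2\le8\|h\|_\pi^2/\eta$. The claim follows in both cases. ∎

### B.2 Proof of Theorem 2

We have $\|g_{t,k}(a)\|_2\le3$, and hence $\|g_t\|_2\le3$. On each candidate set, $\langle\hat\theta_t,\phi_t(\cdot)\rangle$ is a multiple of $\nu$, so $\langle g_t,\hat\theta_t\rangle=0$.

Let $x_t=\langle g_t,\theta^*\rangle$. Expanding the update gives
$$\|\theta_{t+1}-\theta^*\|^2_{A_{t+1}}=\|\hat\theta_t-\theta^*\|^2_{A_t}+x_t^2-2x_t+\|g_t\|^2_{A_{t+1}^{-1}}.$$
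The cone in line 1 contains $\theta^*$, so projection does not increase the distance to $\theta^*$. The last term is at most $\log(\det A_{t+1}/\det A_t)$. Summing over $t$,
$$\sum_t(2x_t-x_t^2)\le\iota_2.\tag{8}$$

The function $h_{t,k}=\langle g_{t,k}(\cdot),\theta^*\rangle$ is the residual of Lemma 3. It is orthogonal to $\nu$ in $L^2(\pi_{t,k})$, so $\mathbb E_{\pi_{t,k}}[\mu_th_{t,k}]=\|h_{t,k}\|_{\pi_{t,k}}^2$. Put $E_t=\mathbb E\sum_kZ_{t,k}\|h_{t,k}\|^2_{\pi_{t,k}}$. By (1), Cauchy–Schwarz and $\mu_t\le1$,
$$\mathbb Ex_t=\frac{E_t}L,\qquad\mathbb Ex_t^2\le\frac1L\mathbb E\sum_kY_{t,k}h_{t,k}(a_{t,k})^2\le\frac{E_t}L .$$
Thus (8) gives $\sum_tE_t\le L\iota_2$.

Fix $\epsilon>0$. Apply Lemma 3 to slots with $\mu^{\max}_{t,k}\ge\epsilon$, and bound the other gaps by $\epsilon$. By (2),
$$\mathrm{Reg}(T)/B_1\le4\eta DLT+\frac{8L\iota_2}{\eta\epsilon}+\epsilon KT.$$
For (a), take $\epsilon=\sqrt{8L\iota_2/(\eta KT)}$. For (b), take $\epsilon=\mu_{\min}$, in which case the last term is absent. The conditions on $T$ ensure $\eta\le1/(2D)$.

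Each round needs one convex quadratic program and $K$ calls to Lemma 1, with $1/\eta$ polynomially bounded. The expansion above also bounds the iterates polynomially. Rounding $g_t$ and $\theta_{t+1}$ to polynomially many bits therefore changes (8) negligibly. ∎

## C. Proof of the Computational Lower Bound (Section 5)

Throughout, $n$ is large and $o(1)$ refers to $n\to\infty$, uniformly in the secret. Notation is local to this appendix. Set
$$\Delta=n^{-3},\quad\sigma=\frac{n^{-4}}{\sqrt K},\quad c=\frac{n^{-31}}K,\quad\epsilon=\frac{n^{-32}}{(K^2T)^{1/3}},\quad\delta=\frac\epsilon{nKT}.$$
Since $K\le T$, we have $\epsilon\le c/n$. Choose a modulus $q\ge n^3KT/\delta$ from Assumption 1.

Suppose that, for infinitely many $n$, a polynomial-time algorithm has regret at most
$$R:=n^{-3}\epsilon KT=n^{-35}K^{1/3}T^{2/3}$$
on every instance in the theorem. We construct a test with advantage $1-o(1)$ for these $n$. This proves the theorem, because $d^{-9}\le n^{-35}$. The test samples continuous variables accurately enough that the bits read by the algorithm have the stated law up to total variation $o(1)$.

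### C.1 The Test

The test uses one sample $\mathsf x\in\mathbb Z_q^n$ for each of the $KT$ slots. Let $\mathbf e$ be the last standard basis vector. All draws below are independent.

1. Draw $u$ uniformly from $[0,1)^n$ and $\zeta$ uniformly from $[-\delta,\delta]$. Put $y=(\mathsf x+u)/q+\zeta\mathbf e \bmod 1$.
2. Draw $\Lambda_0,\dots,\Lambda_n$ with density $\frac12e^{-|\cdot|}$. Let $x_i$ be the number congruent to $y_i$ modulo $1$ in $[\Lambda_i-\frac12,\Lambda_i+\frac12)$. Put $\lambda=e^{\Lambda_0/n}$.
3. Draw a uniform type $J\in\{0,+,-\}$, and put $\xi=\lambda x+t_J\mathbf e$, with $t_J$ as in the table.

| Type $J$ | Shift $t_J$ | Safe success probability | Risky success probability |
|---|---|---|---|
| $0$ | $\Delta$ | $2c$ | $c$ |
| $+$ | $\sigma$ | $0$ | $\epsilon$ |
| $-$ | $-\sigma$ | $2\epsilon$ | $0$ |

Let $\varphi=n^{-9}(\xi,1)^{\otimes4}$, using $0$ in place of $\xi$ if $\|\xi\|_1>n^2$. The slot's safe arm has feature $(\varphi,0)$ and its risky arm has feature $(0,\varphi)$. Both lie in the unit ball of $\mathbb R^d$.

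After the algorithm selects a list, the test draws an independent *potential success* for each slot according to the table. It shows the algorithm only the first success. Let $M_j$ count the type-$j$ slots in which the risky arm was chosen. The test answers "LWE" if
$$M_+-2M_0\ge KT/(100n^2).\tag{9}$$

Define
$$g(x)=\prod_{i=1}^n\int_{-1/2}^{1/2}\tfrac12e^{-|x_i-r|}\,dr .$$
This density is even and log-concave, and $\log g$ is $1$-Lipschitz in $\ell_1$. Given $y$, step 2 returns each $x\in y+\mathbb Z^n$ with probability $g(x)$.

### C.2 Uniform Samples Are Rejected

For uniform samples, $y$ is uniform and $x$ has density $g$. Given $(\lambda,\xi)$, type $j$ has probability proportional to $g((\xi-t_j\mathbf e)/\lambda)$. If $\lambda\ge1/2$, type $+$ is at most $e^{2\Delta}\le2$ times as likely as type $0$.

In each round, reveal all pairs $(\lambda,\xi)$, then the chosen list, then the types one at a time, and finally the feedback. Counting only slots with $\lambda\ge1/2$, the running value of $M_+-2M_0$ is a supermartingale with increments in $[-2,1]$. All slots have $\lambda\ge1/2$ with probability $1-o(1)$. By Azuma's inequality, (9) has probability at most $e^{-\Omega(KT/n^4)}+o(1)=o(1)$.

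### C.3 The Simulation on LWE Samples

Fix the secret and let $v=(-s,1)$, so $\|v\|_1\le n^2$. Modulo $1$,
$$\langle v,y\rangle=\zeta+(e+\langle v,u\rangle)/q .$$
The second term has size at most $2n^2/q$ and is independent of $\zeta$. Subtracting it from the last coordinate of $y$ costs at most $n^2/(q\delta)$ in total variation per slot, and at most $1/n$ overall.

We may therefore assume that $y$ has density $\rho(\langle v,y\rangle)$, where $\rho(\omega)=\frac1{2\delta}\mathbb I\{\mathrm{dist}(\omega,\mathbb Z)\le\delta\}$. Then $x$ has density $g(x)\rho(\langle v,x\rangle)$. Write
$$\omega=\langle v,x\rangle,\qquad z=\langle v,\xi\rangle=\lambda\omega+t_J.$$

A slot is *central* if $|\omega|\le\delta$. Otherwise $|\omega|\ge1/2$. Its *record* $W$ consists of $(\omega,\xi)$, together with $J$ if the slot is central. The following properties depend only on $W$.

- A central slot is *regular* if $\|\xi\|_1\le n^2$ and $|z-t_J|\le2\delta$.
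- A noncentral slot is *regular* if $\|\xi\|_1\le n^2$ and $z/\omega\ge1/2$.
- A regular slot is *planted* if it is central with $J\ne0$. All other regular slots are *ordinary*.

Let $\alpha_{\rm s}(W)$ and $\alpha_{\rm r}(W)$ be the conditional expectations, given $W$, of the safe and risky entries of the table. The chosen list is conditionally independent of the current types given the records and the past. Hence, given the records, the past and the list, the potential successes are independent with these probabilities.

**Lemma 4.** (i) With probability $1-o(1)$, all slots are regular and at least $KT/(50n^2)$ of them are planted with type $+$.

(ii) On an ordinary slot,
$$|z|\ge\Delta/2,\quad\alpha_{\rm s}\in[c/2,2c],\quad\alpha_{\rm r}\in[c/4,c],\quad|\alpha_{\rm r}-\alpha_{\rm s}/2|\le\epsilon/\sqrt K .$$

*Proof.* (i) Except with probability $e^{-\Omega(n)}$, we have $\lambda\in[3/4,2]$ and $\max_{i\ge1}|\Lambda_i|\le n/4$. These imply regularity, and a union bound covers all slots.

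The density of $\omega$ is $\rho$ times the density of $\langle v,x'\rangle$ for $x'\sim g$. The latter is even and log-concave, so it is nonincreasing in $|\omega|$. Thus $[-\delta,\delta]$ is the most likely of the intervals $j+[-\delta,\delta]$, $j\in\mathbb Z$.

Since $|x_i|\le|\Lambda_i|+1/2$, we have $\mathbb E|\omega|\le3n^2/2$. So the $6n^2+1$ intervals with $|j|\le3n^2$ carry at least half of the mass. A slot is therefore central with type $+$ with probability at least $1/(42n^2)$. Hoeffding's inequality finishes (i).

(ii) A central ordinary slot has type $0$, and the claims are immediate. Consider a regular noncentral slot, which has $|z|\ge1/4$.

The density of $\lambda$ is $\frac n{2\lambda}e^{-n|\log\lambda|}$. By a change of variables, $(\omega,\lambda x)$ has density
$$F(\omega,p)=\frac{n\rho(\omega)}{2|\omega|}\,e^{-n|\log l|}\,l^{-n}\,g(p/l),\qquad l=\frac{\langle v,p\rangle}\omega>0.$$
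The conditional probability $w_j$ of type $j$ is proportional to $F(\omega,\xi-t_j\mathbf e)$.

Along $p=\xi-t\mathbf e$ with $|t|\le\Delta$, we have $l\ge1/4$ and $|dl/dt|\le2$. Hence $\log l$ is $8$-Lipschitz in $t$. Likewise, $p/l$ is $(4+32(n^2+1))$-Lipschitz in $\ell_1$. It follows that $\log F$ has Lipschitz constant at most $16n+4+32(n^2+1)\le40n^2$.

The three weights are thus within a factor $e^{80/n}$ of one another, so each lies in $[1/4,1/2]$. Moreover,
$$|w_+-w_-|\le\tfrac12\,|\log(w_+/w_-)|\le40n^2\sigma\le1/\sqrt K .$$
The claims follow from $\alpha_{\rm s}=2(cw_0+\epsilon w_-)$ and $\alpha_{\rm r}=cw_0+\epsilon w_+$. ∎

### C.4 A True Linear Instance

Let $\kappa=n^{-18}$ and $\beta=\epsilon/(4\kappa\sigma^2)\le1$. Define the nonnegative polynomials
$$P_{\rm s}(z)=2\kappa(z-\sigma)^2\big((z+\sigma)^2+\beta\big),\qquad P_{\rm r}(z)=\kappa(z+\sigma)^2\big((z-\sigma)^2+\beta\big).$$
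They satisfy
$$(P_{\rm s},P_{\rm r})(\sigma)=(0,\epsilon),\qquad(P_{\rm s},P_{\rm r})(-\sigma)=(2\epsilon,0),\qquad P_{\rm r}-P_{\rm s}/2=\epsilon z/\sigma.\tag{10}$$

As a function of $(\xi,1)$, each polynomial is a sum of two products of four linear forms. The forms have norm at most $n^2+1$, and the coefficients are at most $2\kappa$. So $P_{\rm s}(z)$ and $P_{\rm r}(z)$ are the means of the two arms under a parameter $\theta^*$ with
$$\|\theta^*\|_2\le8\kappa n^9(n^2+1)^4\le1 .$$
When $\xi$ is replaced by $0$ in the features, the means are $P_{\rm s}(0)$ and $P_{\rm r}(0)$. All means lie in $[0,1]$. The larger mean in a slot is at least $\kappa\beta\sigma^2=\epsilon/4$, which justifies the comment on $\mu_{\min}$ in Section 5.

The true instance draws i.i.d. records as in C.3 and shows the same features. Its attention is
$$\chi=\begin{cases}1&\text{on planted slots},\\ \alpha_{\rm s}/P_{\rm s}(z)&\text{on ordinary slots},\\0&\text{on irregular slots.}\end{cases}$$
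Its feedback is the first of independent potential successes, whose probabilities are $\alpha'_{\rm s}=\chi P_{\rm s}(z)$ and $\alpha'_{\rm r}=\chi P_{\rm r}(z)$.

**Lemma 5.** We always have $\chi\in[0,1]$ and $\alpha'_{\rm s},\alpha'_{\rm r}\le2c$. In addition:

(i) On planted slots, $|\alpha'_{\rm s}-\alpha_{\rm s}|\le2\delta$ and $|\alpha'_{\rm r}-\alpha_{\rm r}|\le2\delta$. If the type is $+$, then $\alpha'_{\rm r}-\alpha'_{\rm s}\ge\epsilon/2$.

(ii) On ordinary slots, $\alpha'_{\rm s}=\alpha_{\rm s}$, $|\alpha'_{\rm r}-\alpha_{\rm r}|\le129\epsilon/\sqrt K$, and $\alpha'_{\rm s}-\alpha'_{\rm r}\ge c/5$.

*Proof.* Both polynomials are $1$-Lipschitz on $[-1,1]$, so (10) gives (i).

On an ordinary slot, $|z|\ge\Delta/2\ge2\sigma$. Hence
$$P_{\rm s}(z)\ge\kappa z^4/8\ge n^{-30}/128\ge2c,\qquad |z|/P_{\rm s}(z)\le64n^{27}.$$
The first bound shows $\chi\le1$. The second, together with (10), gives
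$$|\alpha'_{\rm r}-\alpha_{\rm s}/2|=\frac{\alpha_{\rm s}\epsilon|z|}{\sigma P_{\rm s}(z)}\le\frac{128\,c\,n^{27}\epsilon}\sigma=\frac{128\epsilon}{\sqrt K}.$$
Now (ii) follows from Lemma 4(ii) and $\epsilon\le c/n$. The bound $2c$ follows from (i) and (ii). ∎

### C.5 LWE Samples Are Accepted

Run the algorithm on the true instance. Let $N_1$ count risky choices on ordinary slots. Let $N_2$ count safe choices on planted slots of type $+$.

Since $(1-2c)^K\ge1/2$, identity (4) shows that a round's regret is at least half the sum of its slots' gaps in success probability. By Lemma 5,
$$R\ge\frac c{10}\mathbb EN_1+\frac\epsilon4\mathbb EN_2.\tag{11}$$
Thus $\mathbb EN_1\le10R/c\le10n^{-4}KT$ and $\mathbb EN_2\le4n^{-3}KT$.

Let $\mathcal E$ be the event that all of the following hold:

- every slot is regular;
- $N_1\le n^{-3}KT$;
- the risky arm is chosen on at least $KT/(60n^2)$ planted slots of type $+$.

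By Markov's inequality and Lemma 4(i), $\mathcal E$ has probability $1-o(1)$ on the true instance.

We transfer this event to the simulation by comparing the joint laws of records, lists and potential successes. Consider a hybrid that uses $\alpha$ on ordinary slots and $\alpha'$ elsewhere. By coupling and Lemmas 4(i) and 5(i), it is within total variation $2\delta KT+o(1)=o(1)$ of the simulation.

The hybrid differs from the true instance only at risky choices on ordinary slots. Each such choice contributes KL divergence at most
$$\frac{(\alpha'_{\rm r}-\alpha_{\rm r})^2}{\alpha_{\rm r}(1-\alpha_{\rm r})}\le\frac{8\cdot129^2\,\epsilon^2}{Kc}.$$
The chain rule, with the expectation taken on the true instance, gives
$$\mathrm{KL}(\text{true}\,\|\,\text{hybrid})\le\frac{10R}c\cdot\frac{8\cdot129^2\,\epsilon^2}{Kc}=O\Big(\frac{\epsilon^3T}{n^3c^2}\Big)=O(n^{-37}).\tag{12}$$
By Pinsker's inequality, $\mathcal E$ has probability $1-o(1)$ in the simulation as well.

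Every regular slot of type $0$ is ordinary. So on $\mathcal E$,
$$M_+-2M_0\ge\frac{KT}{60n^2}-\frac{2KT}{n^3}\ge\frac{KT}{100n^2},$$
and the test answers "LWE". Together with C.2, this contradicts Assumption 1 and proves the slate statement.

### C.6 The Ranking Instance

Use one sample, and hence one record, per round. Offer $K$ copies of the safe arm and $K$ copies of the risky arm, and define $\chi$ as in C.4. Nothing is triggered after a success. If there has been no success before slot $k$, trigger it with probability
$$\frac{\chi/2}{1-(\chi/2)\sum_{j<k}\mu(a_j)}.$$
This is at most $1$, because $\chi\mu\le2c$ and $Kc\le1/2$.

By induction on $k$, slot $k$ is triggered with probability $\chi/2$ and succeeds with probability $\chi\mu(a_k)/2$. The expected reward is the success probability $(\chi/2)\sum_k\mu(a_k)$. So Condition 1 holds with $L=B_1=1$. The regret is exactly half the sum of the gaps, which gives (11).

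The test now draws at most one success, placing it at slot $k$ with probability half the table entry for the arm in that slot. This law is affine in the entries. Given the record, it therefore uses the probabilities $\alpha_{\rm s}/2$ and $\alpha_{\rm r}/2$. Lemmas 4 and 5 apply as before, with concentration over $T$ rounds in Lemma 4(i).

On a planted round, the true and simulated feedback differ by at most $2\delta K$ in total variation. On an ordinary round with $j$ risky arms, write $\gamma=\alpha'_{\rm r}-\alpha_{\rm r}$. The KL divergence is at most the $\chi^2$-divergence, which is at most
$$\frac{j(\gamma/2)^2}{c/8}+\frac{(j\gamma/2)^2}{1/2}\le\frac{8j\gamma^2}c .$$
Hence (12) holds, and LWE samples are accepted with probability $1-o(1)$.

For uniform samples, the supermartingale in C.2 has $T$ increments in $[-2K,K]$. So (9) has probability at most $e^{-\Omega(T/n^4)}+o(1)=o(1)$. This completes the proof of Theorem 3. ∎
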